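# Higher Derivatives of Probability Functions: Rank and Tail Conditions for Unions of Polyhedra and Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for chance constrained problems rely on derivatives of probability functions. We study the probability that an elliptically symmetric random vector $\xi\in\mathbb R^m$, with continuous generator, belongs to a decision dependent finite union of polyhedra. Van Ackooij, Javal and Pérez-Aros gave sufficient conditions for this function to be locally Lipschitz or $C^1$. We treat derivatives of higher order by means of two indices $\tau\le\kappa$, which measure the linear independence of the active rows. For $C^k$ data and $2k<m$, the function is $C^k$ if $k<\kappa$ and $\mathbb P[\|\xi\|>r]=o(r^{\tau-k})$. It is $C^{k-1,1}$ if $k\le\kappa$ and $\mathbb P[\|\xi\|>r]=O(r^{\tau-k})$. The same holds for all $k$ under a condition on the generator that Gaussian and Student laws satisfy. The rank and tail conditions are also necessary when the density is positive, the data have a surjective derivative and each polyhedron has more than $k$ rows. For $C^1$ data with nonzero normals, we moreover replace the known upper estimate of the Clarke sub-differential by an equality. The position of the mean is never restricted.

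**Keywords** Probability functions · Higher order differentiability · Sub-differentiability · Elliptical distributions

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

When a decision must be fixed before uncertainty is observed, it is common to ask that the constraints hold with a prescribed probability [2]. A nonlinear programming solver then needs derivatives of this probability. Gradient methods use one derivative, while Newton-type methods and sensitivity analysis use more. Smooth data do not guarantee that these derivatives exist.

This paper concerns probability functions of the form

$$\varphi(x)=\mathbb P\Big[\xi\in\bigcup_{j=1}^{\ell}M_j(x)\Big],\qquad M_j(x)=\{z\in\mathbb R^m: A_j(x)z\le b_j(x)\},\tag{1}$$

where $x\in\mathbb R^n$ and $\xi$ is elliptically symmetric with continuous generator $\theta$. Such unions appear in energy management, when both components of a difference-of-convex constraint are replaced by cutting plane models.

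The function (1) was studied by van Ackooij, Javal and Pérez-Aros [1]. They assume that the mean of $\xi$ lies on none of the defining hyperplanes and that

$$\lim_{r\to\infty}r^{m+1}\theta(r^2)=0.\tag{2}$$

Their main result [1, Theorem 4.1] states that $\varphi$ is locally Lipschitz, with Clarke sub-differential contained in a certain spherical integral. If moreover no two inequalities are proportional, then $\varphi$ is $C^1$ [1, Theorem 4.2].

We improve these statements in two ways.

- Theorem 4.1 gives a rank condition and a tail condition under which $\varphi$ is $C^k$ or $C^{k-1,1}$. A continuous generator suffices when $2k<m$. Larger $k$ require the condition in Definition 2.2. The rank and tail conditions are also necessary if $\theta>0$, the data have a surjective derivative and each polyhedron has more than $k$ rows.
- Theorem 5.1 computes the Clarke sub-differential exactly, for $C^1$ data without zero rows. It needs no condition on the mean, and it needs (2) only if a normal vector vanishes. The inclusion in [1] can be strict.

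Let us place this in the literature. Gradient formulæ in terms of surface and volume integrals go back to Raik [3], Uryas'ev [4] and Marti [5]. The spherical-radial decomposition later made it possible to treat unbounded sets under growth conditions [6, 7]. It has since been applied to heterogeneous families of constraints [8], to intersections of convex sets and complements of convex sets [9], and to convex-valued mappings [10]. These results are of first order. For singular Gaussian distribution functions, where the matrix is fixed, the sub-differential is characterized in [11].

Less is known at higher order. Sufficient conditions for $C^2$ under Gaussian and Student laws are given in [12]. Henrion and Römisch [13] prove smoothness for a Gaussian law and one polyhedron, with fixed matrix and linearly independent active rows. For volumes of polyhedra with fixed normals, the link between smoothness and ranks is familiar from multivariate splines [14]. A recent $C^2$ result for irredundant descriptions is [15, Theorem 8.13]. We are not aware of an earlier criterion of arbitrary order for moving normals in degenerate position. It is in this setting that the tail of $\xi$ matters, since nearly parallel hyperplanes meet far from the origin.

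Two classical ideas enter the proof. We move the domain of integration along a vector field, as in [4, 5]. We also extend to faces of polyhedra the fact that low-dimensional marginals of a spherical law are more regular than the law itself; see, e.g., [16].

The paper is organized as follows. Section 2 fixes the setting and Section 3 estimates the derivatives. Section 4 proves the main result, Section 5 treats the sub-differential, and Section 6 gives applications and examples.

We write $\partial^{\mathrm C}$ for the Clarke sub-differential and $\mathcal H^d$ for Hausdorff measure. A function is $C^{k-1,1}$ if it is $C^{k-1}$ and its derivatives of order $k-1$ are locally Lipschitz. Constants $C$ may change from line to line.

## 2 Background Material

### 2.1 Elliptical distributions

Throughout, $\xi$ has density $(\det\Sigma)^{-1/2}\theta\big((z-\mathfrak m)^{\mathsf T}\Sigma^{-1}(z-\mathfrak m)\big)$. Here $\Sigma=LL^{\mathsf T}$ is positive definite and $\theta:[0,\infty)\to[0,\infty)$ is continuous. Thus $\int_0^\infty t^{m/2-1}\theta(t)\,dt<\infty$. No moments are assumed.

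The substitution $z=\mathfrak m+Lz'$ applies the same invertible linear map to the coefficients of every inequality. It affects neither the indices nor the tail conditions used below. We therefore take $\mathfrak m=0$ and $\Sigma=I$, and write $f(z)=\theta(\|z\|^2)$. Then $\xi/\|\xi\|$ is uniform on $\mathbb S^{m-1}$ and independent of $\|\xi\|$.

### 2.2 Representing the probability function through its rows

Number all inequalities in (1) from $1$ to $p$, and let the *block* $I_j$ consist of those defining $M_j$. The $i$th *row* is $w_i=(b_i,a_i)\in\mathbb R^{1+m}$, and $a_i$ is its *normal*. For $w=(w_1,\dots,w_p)$ put

$$h_i(z)=b_i-a_i^{\mathsf T}z,\qquad M(w)=\bigcup_{j=1}^\ell\{z:h_i(z)\ge0\ \ \forall i\in I_j\},\qquad \Phi(w)=\mathbb P[\xi\in M(w)].$$

Thus $\varphi(x)=\Phi(w(x))$, and we call $x\mapsto w(x)$ the *data*. For $S\subseteq\{1,\dots,p\}$, the symbols $A_S$, $b_S$, $h_S$ collect the rows in $S$. For $u\in\mathbb R^p$, we obtain $w^u$ from $w$ by replacing each $b_i$ with $b_i-u_i$.

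The indicator of $M(w)$ is the value at $\pi_i=\mathbf 1_{\{h_i\ge0\}}$ of the multi-affine polynomial

$$B(\pi)=1-\prod_{j=1}^\ell\Big(1-\prod_{i\in I_j}\pi_i\Big).$$

Let $B_S$ be its mixed derivative in the variables $\pi_i$, $i\in S$. For $S\neq\emptyset$,

$$B_S(\pi)=\pm\prod_{j:I_j\cap S\ne\emptyset}\ \prod_{i\in I_j\setminus S}\pi_i\ \prod_{j:I_j\cap S=\emptyset}\Big(1-\prod_{i\in I_j}\pi_i\Big),\tag{3}$$

with a sign depending only on $S$. At $\pi_i=\mathbf 1_{\{h_i\geq0\}}$ this equals $\pm\mathbf 1_{E_S(w)}$. The set $E_S(w)$ consists of the points that satisfy the remaining inequalities of the blocks meeting $S$ and lie in none of the other polyhedra. It does not depend on the rows in $S$. We put

$$F_S(w)=E_S(w)\cap\{h_S=0\}.$$

Regard $\mathbb R^S$ as a coordinate subspace of $\mathbb R^p$. Since $B$ is multi-affine, for $u\in\mathbb R^S$ and $\delta>0$ we have

$$\mathbb P\big[\xi\in E_S(w),\ h_S(\xi)\in u+[-\delta,\delta)^S\big]=\pm\sum_{e\in\{-1,1\}^S}\Big(\prod_{i\in S}e_i\Big)\Phi(w^{u-\delta e}).\tag{4}$$

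### 2.3 Two indices of degeneracy

For $y=(t,z)\in\mathbb R^{1+m}$, put $\hat h_i(y)=tb_i-a_i^{\mathsf T}z$.

**Definition 2.1** A nonempty set $S$ is *active* at $w$ if there is a *witness* $y=(t,z)\ne0$, with $t\ge0$, such that

- $\hat h_i(y)=0$ for all $i\in S$;
- $\min_{i\in I_j}\hat h_i(y)\le0$ for all $j$, with equality whenever $I_j\cap S\neq\emptyset$.

Let $\kappa(w)$ be the supremum of the integers $k\ge0$ such that the rows $(w_i)_{i\in S}$ are linearly independent for every active $S$ with $|S|\le k$. Define $\tau(w)$ in the same way, using the normals $(a_i)_{i\in S}$.

These are localized versions of Kruskal's rank [17], and $0\le\tau\le\kappa\le\infty$. Nonempty subsets of active sets are active. A witness with $t=0$ is a point at infinity. If $S$ has a witness $(1,z)$, then $b_S=A_Sz$, so the two notions of independence agree on $S$. In particular, $\tau=\kappa$ when all the polyhedra are nonempty and bounded.

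### 2.4 Condition on the generator

**Definition 2.2** The generator satisfies $(G_k)$ if there is an integer $s\ge0$, with $s>k-m/2$, such that

- $\theta$ belongs to the Sobolev space $W^{s,1}(0,T)$ for every $T>0$;
- for some $C,c>0$, we have $t^\alpha|\theta^{(\alpha)}(t)|\le C\theta(ct)$ for $1\le\alpha\le s$ and almost all large $t$.

If $2k<m$, every generator satisfies $(G_k)$, with $s=0$. The Gaussian and Student generators satisfy $(G_k)$ for all $k$ and $m$.

Given $s$, define for a function $\vartheta$ of either sign

$$\mathcal T_\vartheta(r)=\sum_{\alpha=0}^s\int_{r^2}^\infty|\vartheta^{(\alpha)}(t)|(1+t)^{\alpha-1+m/2}\,dt .$$

Under $(G_k)$, polar coordinates show that for some $c>0$,

$$\mathcal T_\theta(0)<\infty\qquad\text{and}\qquad\mathcal T_\theta(r)\le C\,\mathbb P[\|\xi\|>cr]\quad\text{for large }r.\tag{5}$$

## 3 Polyhedra in Arbitrary Position

In this section we fix $\bar w$, with indices $\kappa$ and $\tau$. We also fix integers $1\le k\le\kappa$ and $s\ge0$ with $s>k-m/2$. We put $\sigma=(k-\tau)_+$ and

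$$\|\vartheta\|_*=\sup_{r\ge0}(1+r)^\sigma\mathcal T_\vartheta(r),\qquad \Phi_\vartheta(w)=\int_{M(w)}\vartheta(\|z\|^2)\,dz .$$

Our aim is to bound $k$ derivatives of $\Phi_\vartheta$ by $\|\vartheta\|_*$, for $\vartheta\in C_c^\infty[0,\infty)$.

### 3.1 Stability of the active sets

For $S\ne\emptyset$ let

$$\Lambda_S(w)=\max\Big\{1,\ \big(\min_{\|\lambda\|=1}\|A_S^{\mathsf T}\lambda\|\big)^{-1}\Big\}\in[1,\infty].$$

This quantity depends only on the normals and is nondecreasing in $S$.

**Lemma 3.1** *There are an open ball $W'$ centred at $\bar w$ and a constant $C_0\geq 1$ with the following properties. Every set active at a point of $W'$ is active at $\bar w$. If $S$ is active at $\bar w$, $|S|\le\kappa$ and $w\in W'$, then*

i) *$\Lambda_S\le C_0$ if $|S|\le\tau$;*

ii) *$\Lambda_S\le C_0(1+\|z\|)$ whenever $h_S(z)=0$;*

iii) *$\det(A_SA_S^{\mathsf T})^{-1/2}\le C_0\Lambda_S$.*

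*Proof* Witnesses can be normalized, and the conditions of Definition 2.1 are closed in $(w,y)$. So the set of $w$ at which a given $S$ is active is closed. This proves the first claim. Item i) follows by continuity.

Continuity also gives $\gamma>0$ such that, on a small enough ball,

$$|b_S^{\mathsf T}\lambda|+\|A_S^{\mathsf T}\lambda\|\ge\gamma\|\lambda\|\qquad\text{for all }\lambda .$$

If $b_S=A_Sz$, the left side is at most $(1+\|z\|)\|A_S^{\mathsf T}\lambda\|$, which gives ii). Taking $\lambda\perp b_S$ shows that at most one eigenvalue of $A_SA_S^{\mathsf T}$ is below $\gamma^2$. This gives iii). □

Let $W$ be the concentric open ball of half the radius. It does not depend on $k$ or $s$.

### 3.2 Studying a smoothed probability function

Let $\rho_\eta$ be a smooth probability density with compact support in $(-\eta,0)$, and let $H_\eta$ be its distribution function. Then $H_\eta\to\mathbf 1_{[0,\infty)}$ at every point as $\eta\downarrow0$. Take $\eta$ so small that $w^u\in W'$ for all $w\in W$ and $u\in[-\eta,0]^p$. Define

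$$K_S(w,z)=B_S\big(H_\eta(h_1(z)),\dots,H_\eta(h_p(z))\big)\prod_{i\in S}\rho_\eta(h_i(z)),\qquad T_S[g](w)=\int K_S(w,z)\,g(w,z)\,dz .$$

The function $\Phi^\eta_\vartheta=T_\emptyset[\vartheta(\|z\|^2)]$ is smooth and tends to $\Phi_\vartheta$ at every point.

Let $w\in W$ and $1\le|S|\le\kappa$. We have $H_\eta(h)=\int\mathbf 1_{\{h-u\ge0\}}\rho_\eta(u)\,du$, and $B_S$ is multi-affine. Hence $K_S(w,z)\neq0$ implies that $z\in F_S(w^u)$ for some $u\in[-\eta,0]^p$. In that case $(1,z)$ is a witness for $S$ at $w^u$. By Lemma 3.1,

$$K_S(w,z)\ne0\quad\Longrightarrow\quad S\text{ is active at }\bar w\ \text{ and }\ \Lambda_S(w)\le C_0(1+\|z\|).\tag{6}$$

Where $\Lambda_S<\infty$, the coarea formula for $h_S$ gives

$$T_S[g](w)=\pm\det(A_SA_S^{\mathsf T})^{-1/2}\int_{\mathbb R^p}\Big(\int_{F_S(w^u)}g(w,z)\,d\mathcal H^{m-|S|}(z)\Big)\prod_{i=1}^p\rho_\eta(u_i)\,du.\tag{7}$$

The functions $g$ below are smooth where $\Lambda_S<\infty$ and vanish for $z$ outside a fixed ball. By (6), $T_S[g]$ vanishes where $\Lambda_S$ is large. Extended by zero, it is therefore smooth on all of $W$.

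**Lemma 3.2** *Let $1\le N\le k$. On $W$, every partial derivative of $\Phi_\vartheta^\eta$ of order $N$ is a finite sum of terms*

$$T_S\big[P(w,z)\,\vartheta^{(\alpha)}(\|z\|^2)\big],\qquad S\text{ active at }\bar w,\quad |S|+\alpha\le N.$$

*Here $P$ is a polynomial in $z$ of degree at most $|S|+2\alpha$. Where $\Lambda_S<\infty$, its coefficients $c(w)$ are smooth and satisfy*

$$\|D^\beta c(w)\|\le C_\beta\,\Lambda_S(w)^{\beta+(N-\tau-1)_+},\qquad\beta=0,1,\dots\tag{8}$$

*The triples $(S,\alpha,P)$ do not depend on $\eta$ or $\vartheta$.*

*Proof* Let $\partial$ denote differentiation in one coordinate of $w$. We have $\partial\Phi_\vartheta^\eta=\sum_iT_{\{i\}}[\partial h_i\,\vartheta(\|z\|^2)]$, and terms with inactive sets vanish by (6). This proves the case $N=1$.

Now consider a term of order $N<k$. Where $\Lambda_S<\infty$, put

$$G=A_S^{\mathsf T}(A_SA_S^{\mathsf T})^{-1},\qquad V(w,z)=G\,\partial h_S(z).$$

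The field $V$ is affine in $z$, and $(\partial+V\cdot\nabla_z)h_i=0$ for $i\in S$. Therefore

$$(\partial+V\cdot\nabla_z)K_S=\sum_{i\notin S}(\partial h_i-a_i^{\mathsf T}V)K_{S\cup\{i\}}.$$

Integration by parts in $z$ yields

$$\begin{aligned}\partial T_S[P\vartheta^{(\alpha)}]={}&T_S\big[(\partial P+\operatorname{div}_z(PV))\vartheta^{(\alpha)}\big]+T_S\big[2(z^{\mathsf T}V)P\vartheta^{(\alpha+1)}\big]\\&+\sum_{i\notin S}T_{S\cup\{i\}}\big[(\partial h_i-a_i^{\mathsf T}V)P\vartheta^{(\alpha)}\big].\end{aligned}$$

All terms vanish where $\Lambda_S$ is large, so the identity holds throughout $W$. We discard terms with inactive sets. The remaining terms have the required form and degree.

It remains to check (8). With the orthogonal projector $\Pi=I-GA_S$, direct differentiation gives (cf. [18])

$$\partial G=-G(\partial A_S)G+\Pi(\partial A_S)^{\mathsf T}G^{\mathsf T}G,\qquad \partial\Pi=-G(\partial A_S)\Pi-\big(G(\partial A_S)\Pi\big)^{\mathsf T}.$$

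Since $\|G\|\le\Lambda_S$ and $\|\Pi\|\le1$, induction gives $\|D^\beta G\|\le C_\beta\Lambda_S^{\beta+1}$.

If $|S|\le\tau$, then $\Lambda_S$ is bounded, and so is each derivative of the new coefficients. If $|S|>\tau$, the exponent in (8) increases by at most one. This is allowed, because then $N\ge\tau+1$. We conclude using $\Lambda_S\le\Lambda_{S\cup\{i\}}$. □

### 3.3 Integrals over faces

Lemma 3.2 involves up to $k-1$ derivatives of $\vartheta$, whereas $\|\vartheta\|_*$ controls only $s$ of them. We remove the excess derivatives at a cost of two dimensions each.

**Lemma 3.3** *Let $Z\subseteq\mathbb R^m$ be an affine subspace of dimension $d\ge2(\alpha-s)+2$. Let $Q\subseteq Z$ be a polyhedron given by at most $p$ inequalities, and let $P$ be a polynomial with coefficients bounded by one. If $\vartheta\in C^\infty[0,\infty)$ vanishes on $[4,\infty)$, then*

$$\Big|\int_QP(z)\,\vartheta^{(\alpha)}(\|z\|^2)\,d\mathcal H^d\Big|\le C\|\vartheta^{(s)}\|_{L^1},$$

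*where $C$ depends only on $m,p,\alpha,s$ and the degree of $P$.*

*Proof* If $\alpha<s$, use $\sup|\vartheta^{(\alpha)}|\le C\|\vartheta^{(s)}\|_{L^1}$. Assume now that $\alpha\ge s$ and put $g=\vartheta^{(s)}$.

Let $o$ be the point of $Z$ nearest to the origin, so that $\|z\|^2=\|o\|^2+\|z-o\|^2$ on $Z$. Say that $\psi$ has *order* $e\geq0$ on $Z$ if it is smooth on $Z\setminus\{o\}$ and, for each $\beta$,

$$\|D^\beta\psi(z)\|\le C_\beta\|z-o\|^{-e-\beta}\qquad(z\in Z\setminus\{o\},\ \|z\|\le2).$$

We prove by induction on $N$, for all $Z$ and $Q$ simultaneously, that such a $\psi$ satisfies

$$\Big|\int_Q\psi\,g^{(N)}(\|z\|^2)\,d\mathcal H^d\Big|\le C\|g\|_{L^1}\qquad\text{if }d-e\ge2N+2.\tag{9}$$

The constant depends only on $m,p,N,e$ and the $C_\beta$. Since $P$ has order $0$, the case $N=\alpha-s$ proves the lemma.

For $N=0$, polar coordinates bound the left side by $C\int_0^2|g(\|o\|^2+r^2)|\,r^{d-e-1}dr$. As $d-e-1\ge1$, this is at most $C\|g\|_{L^1}$.

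Let $N\ge1$. We may assume that $Q$ has nonempty interior in $Z$. The field

$$X(z)=\psi(z)\frac{z-o}{2\|z-o\|^2}$$

has order $e+1$, and within $Z$ we have

$$\psi\,g^{(N)}(\|z\|^2)=\operatorname{div}\big(Xg^{(N-1)}(\|z\|^2)\big)-(\operatorname{div}X)\,g^{(N-1)}(\|z\|^2).$$

Apply the divergence theorem on $Q$ with the ball of radius $\varepsilon$ about $o$ removed. The sphere contributes $O(\varepsilon^{d-e-2})$, which tends to zero. The other integrals converge absolutely, because $d-e\ge4$.

The function $\operatorname{div}X$ has order $e+2$ on $Z$, so the induction hypothesis applies to it. Next let $Z'$ be the affine hull of one of the at most $p$ facets of $Q$, and let $o'$ be its point nearest to the origin. Then $o'$ is also the projection of $o$ onto $Z'$, so $\|z-o\|\ge\|z-o'\|$ on $Z'$. The normal component of $X$ therefore has order $e+1$ on $Z'$. Since $(d-1)-(e+1)\ge2(N-1)+2$, the induction hypothesis also applies to each facet. This proves (9). □

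### 3.4 Summing over spherical shells

**Proposition 3.1** *For $\vartheta\in C_c^\infty[0,\infty)$, the function $\Phi_\vartheta$ is $C^{k-1,1}$ on $W$, and*

$$\|\Phi_\vartheta\|_{W^{k,\infty}(W)}\le C\|\vartheta\|_*,$$

*with $C$ independent of $\vartheta$.*

*Proof* First,

$$|\Phi_\vartheta|,\ |\Phi^\eta_\vartheta|\le C\int_0^\infty|\vartheta(t)|\,t^{m/2-1}dt\le C\,\mathcal T_\vartheta(0).\tag{10}$$

The second inequality is immediate for $m\ge2$. For $m=1$ we have $s\ge1$, so $\mathcal T_\vartheta(0)$ controls $\sup_{[0,1]}|\vartheta|$.

Fix $w\in W$ and a term of Lemma 3.2 with $\Lambda_S(w)<\infty$. By (8) and Lemma 3.1, the coefficients of $\det(A_SA_S^{\mathsf T})^{-1/2}P$ are at most $C\Lambda_S^\sigma$. Indeed, they are bounded if $|S|\le\tau$. Otherwise the exponent is $1+(N-\tau-1)\le\sigma$.

Choose a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put $\chi_1=\chi$ and $\chi_R(t)=\chi(t/R^2)-\chi(4t/R^2)$ for $R=2,4,8,\dots$ These functions sum to one, and their supports have bounded overlap. On the support of $\chi_R$ we have $R/2\le1+\sqrt t\le3R$.

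Put $\vartheta_R=\chi_R\vartheta$. Apply (7) to $P\vartheta_R^{(\alpha)}$ and substitute $z=Rz'$. By (3), the indicator of $F_S(w^u)$ is a signed sum of at most $2^\ell$ indicators of polyhedra. These lie in an affine subspace of dimension $d=m-|S|$, and

$$d-2(\alpha-s)\ge m-2(k-s)+|S|\ge2.$$

So Lemma 3.3 applies. The substitution produces a factor of at most $R^{d}R^{|S|+2\alpha}R^{-2\alpha}=R^m$. With Leibniz' rule we obtain

$$\begin{aligned}\big|T_S[P\vartheta_R^{(\alpha)}](w)\big|&\le C\Lambda_S^\sigma R^m\big\|\big(\vartheta_R(R^2\,\cdot)\big)^{(s)}\big\|_{L^1}\\&\le C\Lambda_S^\sigma\sum_{\beta=0}^s\int_{\operatorname{supp}\chi_R}|\vartheta^{(\beta)}(t)|(1+t)^{\beta-1+m/2}dt.\end{aligned}$$

By (6), the left side vanishes unless $\Lambda_S\le3C_0R$. Define $r\ge0$ by $1+r=\max\{1,\Lambda_S/(6C_0)\}$. Then only shells contained in $[r^2,\infty)$ contribute. Summing over $R$ gives

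$$\big|T_S[P\vartheta^{(\alpha)}](w)\big|\le C(1+r)^\sigma\mathcal T_\vartheta(r)\le C\|\vartheta\|_*.$$

Thus all derivatives of $\Phi_\vartheta^\eta$ up to order $k$ are bounded by $C\|\vartheta\|_*$, uniformly in $\eta$. Pointwise convergence and the Arzelà–Ascoli theorem complete the proof. □

## 4 The Order of Differentiability

### 4.1 Two obstructions

We keep $\bar w$, $\kappa$ and $\tau$ as above, but no longer assume $\kappa\geq1$. The next two results do not use $(G_k)$.

**Proposition 4.1** *If $\theta>0$ and $\kappa<\infty$, then $\Phi$ is not $C^\kappa$ on any neighbourhood of $\bar w$.*

*Proof* Suppose that $\Phi$ is $C^\kappa$ on an open set $U\ni\bar w$. All perturbations below are small enough to remain in $U$. Start from $w=\bar w$. Take an active $S$ with $|S|=\kappa+1$ and $\lambda\neq0$ with $\sum_{i\in S}\lambda_iw_i=0$.

If the witness is $(0,d)$ with $\|d\|=1$, replace every $a_i$ by $a_i+\varepsilon b_id$, where $\varepsilon>0$. This preserves the linear relation, and the new value of $h_i(d/\varepsilon)$ is the old value of $\hat h_i(0,d)/\varepsilon$. So we may assume that the witness is $(1,z^*)$.

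For $i\notin S$, slightly increase $b_i$ if its block meets $S$, and slightly decrease it otherwise. Then $E_S(w)$ contains a small ball $\mathbb B$ about $z^*$.

The set $h_S(\mathbb B)$ lies near the origin in the $\kappa$-dimensional space $\lambda^\perp$. It can be covered by $O(\delta^{-\kappa})$ cubes $u+[-\delta,\delta)^S$. For each cube, the right side of (4) is a mixed difference of order $\kappa+1$ of a $C^\kappa$ function. It is therefore $o(\delta^\kappa)$, uniformly in $u$. Letting $\delta\downarrow0$ gives $\mathbb P[\xi\in\mathbb B]=0$, which contradicts $\theta>0$. □

**Proposition 4.2** *Let $\tau<k\le\kappa$, and let every block have more than $k$ rows. If $\Phi$ is $C^{k-1,1}$ near $\bar w$, then $\mathbb P[\|\xi\|>r]=O(r^{\tau-k})$. If $\Phi$ is $C^k$ near $\bar w$, the same holds with $o$ in place of $O$.*

*Proof* Start from $w=\bar w$, and take an active $S$ with $|S|=\tau+1$ and dependent normals. Then $A_S$ has rank $\tau$, while the rows in $S$ are independent. Hence there is $\lambda$ with

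$$\sum_{i\in S}\lambda_ia_i=0,\qquad\sum_{i\in S}\lambda_ib_i=1.$$

It follows that the witness has the form $(0,d)$, with $A_Sd=0$. We take $\|d\|=1$.

Add small multiples of $d$ to the normals outside $S$, so that

- $a_i^{\mathsf T}d<0$ for each $i\notin S$ whose block meets $S$;
- every other block contains a row with $a_i^{\mathsf T}d>0$.

Then $E_S(w)$ contains $rv$ for all large $r$ and all $v$ near $d$.

Since $|S|\le k$, a block meeting $S$ contains a row $i_0\notin S$. Put $e=a_{i_0}/(a_{i_0}^{\mathsf T}d)$. Then $e^{\mathsf T}d=1$. The inequality $h_{i_0}\ge0$ shows that $e^{\mathsf T}z$ is bounded below on $E_S(w)$.

For $i\in S$, replace $a_i$ by $a_i+\varepsilon b_ie$. This leaves $E_S(w)$ unchanged and turns $h_i$ into

$$h_i^\varepsilon(z)=b_i(1-\varepsilon e^{\mathsf T}z)-a_i^{\mathsf T}z,\qquad\text{where}\quad\sum_{i\in S}\lambda_ih_i^\varepsilon(z)=1-\varepsilon e^{\mathsf T}z.$$

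Fix a small $\delta>0$ with $\delta\sum|\lambda_i|\le1/2$, and let

$$\Delta(\varepsilon)=\mathbb P\big[\xi\in E_S(w),\ h_S^\varepsilon(\xi)\in[-\delta,\delta)^S\big].$$

By (4), $\Delta$ has the regularity of $\Phi$ near $\varepsilon=0$. On the event defining $\Delta$ we have $\varepsilon e^{\mathsf T}\xi\ge1/2$. This is impossible for $\varepsilon\le0$ near zero, because $e^{\mathsf T}z$ is bounded below on $E_S(w)$. So $\Delta$ vanishes for these $\varepsilon$. Taylor's formula gives $\Delta(\varepsilon)=O(\varepsilon^k)$, respectively $o(\varepsilon^k)$, as $\varepsilon\downarrow0$.

For a lower bound, consider $z=rv$ with $v\in\mathbb S^{m-1}$ and

$$1\le\varepsilon r\le1+c,\qquad\|v-d\|\le c,\qquad\|A_Sv\|\le c\varepsilon .$$

Then $\|h_S^\varepsilon(z)\|\le Cc$. For a fixed small $c>0$ and all small $\varepsilon>0$, these points satisfy both conditions defining $\Delta(\varepsilon)$.

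Write $v=\sqrt{1-\|u\|^2}\,d+u$ with $u\perp d$. Then $A_Sv=A_Su$, and $A_S$ has rank $\tau$ on $d^\perp$. So the admissible $v$ have spherical measure at least a constant times $\varepsilon^\tau$. Independence of radius and direction yields

$$\mathbb P\big[\varepsilon^{-1}\le\|\xi\|\le(1+c)\varepsilon^{-1}\big]\le C\varepsilon^{-\tau}\Delta(\varepsilon).$$

Sum this over $\varepsilon=r^{-1}(1+c)^{-N}$, $N\ge0$. Since $k>\tau$, the sum is dominated by a geometric series, and both assertions follow. □

### 4.2 The main result

**Theorem 4.1** *Consider the probability function (1), with data of class $C^k$ for some $k\ge1$. Let $\xi$ be elliptically symmetric with a continuous generator satisfying $(G_k)$, which is automatic if $2k<m$. Let $\kappa$ and $\tau$ be the indices of $w(\bar x)$.*

i) *The function $\varphi$ is $C^{k-1,1}$ near $\bar x$ if*
$$k\le\kappa\qquad\text{and}\qquad\mathbb P[\|\xi\|>r]=O(r^{\tau-k})\quad(r\to\infty).$$

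ii) *The function $\varphi$ is $C^{k}$ near $\bar x$ if*
$$k<\kappa\qquad\text{and}\qquad\mathbb P[\|\xi\|>r]=o(r^{\tau-k})\quad(r\to\infty).$$

*The tail conditions are void when $k\le\tau$.*

iii) *Suppose that $\theta>0$ and that $Dw(\bar x)$ is surjective. Then the conditions on $\kappa$ in i) and ii) are necessary for the respective conclusions. If moreover each polyhedron has more than $k$ rows, the tail conditions are necessary too, so that i) and ii) are equivalences.*

*Proof* Put $\bar w=w(\bar x)$. For i) and ii), it suffices to prove the corresponding regularity of $\Phi=\Phi_\theta$ on $W$. Take $s$ from $(G_k)$.

i) By (5), $\|\theta\|_*<\infty$. Put $\theta_N=\chi(\cdot/N^2)\theta$. Leibniz' rule gives

$$\mathcal T_{\theta-\theta_N}(r)\le C\,\mathcal T_\theta(\max\{r,N\}).\tag{11}$$

Each $\theta_N$ lies in $W^{s,1}$ and has bounded support. So there is $\vartheta_N\in C_c^\infty[0,\infty)$ with $\|\vartheta_N-\theta_N\|_*\le1/N$. By (11), the norms $\|\vartheta_N\|_*$ are bounded and $\mathcal T_{\theta-\vartheta_N}(0)\to0$. Estimate (10) also holds for $\theta-\vartheta_N$, and so $\Phi_{\vartheta_N}\to\Phi$ uniformly. By Proposition 3.1, this sequence is bounded in $W^{k,\infty}(W)$. Hence $\Phi$ is $C^{k-1,1}$ on $W$.

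ii) Now (5) gives $(1+r)^\sigma\mathcal T_\theta(r)\to0$. By (11), $\|\theta-\vartheta_N\|_*\to0$. Thus $(\Phi_{\vartheta_N})$ is a Cauchy sequence in $W^{k,\infty}(W)$. Since $k+1\le\kappa$, we may also apply Proposition 3.1 with both $k$ and $s$ replaced by $k+1$. It shows that each $\Phi_{\vartheta_N}$ is $C^k$ on $W$. The limit $\Phi$ is therefore $C^k$ on $W$.

iii) The data have a local right inverse of class $C^k$ sending $\bar w$ to $\bar x$. So $\Phi$ is $C^{k-1,1}$, or $C^k$, near $\bar w$ whenever $\varphi$ is so near $\bar x$. Proposition 4.1 gives $k-1<\kappa$ in the first case and $k<\kappa$ in the second. If $k>\tau$, Proposition 4.2 gives the tail conditions. □

**Remark 4.1** The assumption on the mean in [1] excludes zero rows, so it implies $\kappa\ge1$. The qualification condition of [1, Theorem 4.2] implies $\kappa\ge2$. Condition (2) implies $\mathbb P[\|\xi\|>r]=o(1/r)$. For $m\ge3$, the case $k=1$ of Theorem 4.1 thus contains the Lipschitz and $C^1$ assertions of [1]. Dimensions $m\le2$ are covered by Lemma 5.2 below.

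When only the right-hand sides move, points at infinity play no role.

**Corollary 4.1** *Assume $(G_k)$, and let the matrices be constant and $b(\cdot)$ be $C^k$. Define $\kappa_0$ like $\kappa$, but admitting only witnesses with $t=1$. Near $\bar x$, the function $\varphi$ is $C^{k-1,1}$ if $k\le\kappa_0$, and $C^k$ if $k<\kappa_0$. Both conditions are necessary if $\theta>0$ and $Db(\bar x)$ is surjective.*

*Proof* The set of $b$ for which $S$ has a witness with $t=1$ is a projection of a finite union of polyhedra. It is therefore closed. If $S$ has such a witness at $b(\bar x)$ and $|S|\le\kappa_0$, its normals are independent, so $\Lambda_S$ is a finite constant.

Thus Lemma 3.1 holds in the variable $b$, for these witnesses, with $\kappa=\tau=\kappa_0$. The rest of Section 3 uses only witnesses with $t=1$, so the proofs of i) and ii) apply with $\sigma=0$. For such a witness, the proof of Proposition 4.1 perturbs only $b$. □

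## 5 The Exact Clarke Sub-differential

Let $\mathcal O$ be the open set of rows $\omega=(b,a)$ with $a\ne0$. If (2) holds, let $\mathcal O$ instead be the set of all nonzero rows. Write $h_\omega(z)=b-a^{\mathsf T}z$. Let $\mu_\omega$ be the measure $\|a\|^{-1}f\,d\mathcal H^{m-1}$ on $\{h_\omega=0\}$, with $\mu_\omega=0$ if $a=0$.

For a family $v=(v_1,\dots,v_p)$ of nonzero rows, define the jump of $M(v)$ across this hyperplane, and its first moments, by

$$J_\omega(v;z)=\lim_{t\downarrow0}\big[\mathbf 1_{M(v)}(z-ta)-\mathbf 1_{M(v)}(z+ta)\big],\qquad\Gamma(\omega,v)=\int J_\omega(v;z)\,(1,-z)\,d\mu_\omega(z).$$

Then

$$\Gamma(c\omega,v)=c^{-1}\Gamma(\omega,v)\quad(c\ne0),\qquad\omega^{\mathsf T}\Gamma(\omega,v)=0.\tag{12}$$

The next two lemmas hold, with the same proofs, if $M$ is any fixed Boolean combination of the half-spaces.

**Lemma 5.1** *The function $\omega\mapsto\int(1+\|z\|)\,d\mu_\omega$ is locally bounded on $\mathcal O$. Let $(\omega^N,v^N)\to(\omega,v)$, where $\omega\in\mathcal O$ and all $v_j\ne0$. Assume that whenever $v_j$ is proportional to $\omega$, the row $v_j^N$ is proportional to $\omega^N$ for large $N$. Then $\Gamma(\omega^N,v^N)\to\Gamma(\omega,v)$.*

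*Proof* Suppose first that $a\ne0$. Parametrize the nearby hyperplanes isometrically by $u\in\mathbb R^{m-1}$, continuously in the row, with $u=0$ at the point nearest to the origin. The density becomes $\theta(c+\|u\|^2)$, where $c=b^2/\|a\|^2$. For $m\ge2$, $T\ge1$ and all $c\geq0$,

$$\int_{\|u\|>T}(1+\|u\|)\,\theta(c+\|u\|^2)\,du\le C\int_{T^2}^\infty\theta(t)\,t^{m/2-1}dt .$$

The right side tends to zero as $T\to\infty$. For $m=1$ the hyperplane is a point. Continuity of $\theta$ now gives local boundedness, and reduces the convergence claim to bounded sets of $u$.

At almost every point of $\{h_\omega=0\}$, none of the rows that are not proportional to $\omega$ vanishes. There the jump is determined by the signs of these rows and by the signs of the proportionality factors of the other rows. All these signs are eventually constant along the sequence. Dominated convergence applies.

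Suppose next that $a=0$, so that $b\ne0$ and (2) holds. For a row $(b',a')\to(b,0)$ with $a'\neq0$, the distance $r=|b'|/\|a'\|$ tends to infinity. By (2),

$$\int(1+\|z\|)\,d\mu_{(b',a')}=\frac{o(1)}{\|a'\|}\int_{\mathbb R^{m-1}}(r^2+\|u\|^2)^{-m/2}du=\frac{o(1)}{|b'|}.$$

This proves both claims in this case. □

**Lemma 5.2** *The function $\Phi$ is locally Lipschitz on $\mathcal O^p$. On the subset where no two rows are proportional, it is $C^1$, with $\nabla_{w_i}\Phi(w)=\Gamma(w_i,w)$.*

*Proof* Let $\omega_t=\omega_0+t\dot\omega$, $0\le t\le1$, be a segment in $\mathcal O$, with normals $a_t$. Put $t(z)=-h_{\omega_0}(z)/h_{\dot\omega}(z)$ where the denominator is nonzero. Up to a null set, the half-spaces of $\omega_0$ and $\omega_1$ differ exactly on $\{0<t(z)<1\}$. On this set $\nabla t=a_t/h_{\dot\omega}\neq0$. For bounded Borel $g$, the coarea formula gives

$$\int g\,\big(\mathbf 1_{\{h_{\omega_1}\ge0\}}-\mathbf 1_{\{h_{\omega_0}\ge0\}}\big)f\,dz=\int_0^1\!\!\int g\,h_{\dot\omega}\,d\mu_{\omega_t}\,dt .$$

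Move one row $w_i$ at a time, with $g=B_{\{i\}}\big((\mathbf 1_{\{h_j\ge0\}})_j\big)$. Lemma 5.1 then gives the Lipschitz property. If no other row is proportional to $w_i$, then $g=J_{w_i}(w;\cdot)$ holds $\mu_{w_i}$-almost everywhere. By Lemma 5.1, the stated partial gradients exist and are continuous. □

To handle proportional rows, we record the directions in which they separate. For $i,j\in\{1,\dots,p\}$ and $x$ near $\bar x$, put

$$r_{ij}(x)=w_j(x)-\frac{w_i(x)^{\mathsf T}w_j(x)}{\|w_i(x)\|^2}\,w_i(x),\qquad q_{ij}(x)=\begin{cases}r_{ij}(x)/\|r_{ij}(x)\|&\text{if }r_{ij}(x)\ne0,\\ w_j(x)/\|w_j(x)\|&\text{otherwise.}\end{cases}$$

Let $\Omega$ be the set of $x$ at which $r_{ij}(x)=0$ implies $Dr_{ij}(x)=0$, for all $i,j$. For $C^1$ data, its complement near $\bar x$ lies in countably many $C^1$ hypersurfaces, and so is a null set.

Let $\mathcal Q$ be the set of cluster points of $q(x)=(q_{ij}(x))$ as $x\to\bar x$ in $\Omega$. It does not depend on the generator. For $q\in\mathcal Q$, write $q_i=(q_{i1},\dots,q_{ip})$, and let $n_i(q)\ge1$ count the rows of $q_i$ proportional to $w_i(\bar x)$.

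**Theorem 5.1** *Let the data of (1) be $C^1$, and let $\xi$ be elliptically symmetric with continuous generator. Assume either that all normals $a_i(\bar x)$ are nonzero, or that all rows $w_i(\bar x)$ are nonzero and (2) holds. Then $\varphi$ is Lipschitz near $\bar x$, and*

$$\partial^{\mathrm C}\varphi(\bar x)=\operatorname{Co}\Big\{\sum_{i=1}^p\frac1{n_i(q)}\,Dw_i(\bar x)^{\mathsf T}\,\Gamma\big(w_i(\bar x),q_i\big)\ :\ q\in\mathcal Q\Big\}.\tag{13}$$

*Proof* The Lipschitz property follows from Lemma 5.2.

Fix $x\in\Omega$ near $\bar x$. Group the rows of $w(x)$ into classes of proportional rows, and choose a representative of each class. If $j$ has representative $i$, replace $w_j(x')$ by $w_j(x')-r_{ij}(x')$. Since $x\in\Omega$, this changes the data, and hence $\varphi(x')$, by $o(\|x'-x\|)$.

Up to a null set, the modified union is a fixed Boolean combination of the half-spaces of the representatives. By Lemma 5.2, $\varphi$ is differentiable at $x$. Its gradient is the sum of $Dw_i(x)^{\mathsf T}\Gamma(w_i(x),w(x))$ over the representatives.

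Within a class, $w_j(x')=c(x')w_i(x')+o(\|x'-x\|)$, with $c$ of class $C^1$ and $c(x)\neq0$. By (12), all members of the class give the same summand. Moreover, on $\{h_i=0\}$ the rows $w_j(x)$ and $q_{ij}(x)$ have the same sign, and proportional rows keep their orientation. So $w(x)$ may be replaced by $q_i(x)$ in the second argument of $\Gamma$. If $n_i(x)$ is the size of the class of $i$, we obtain

$$\nabla\varphi(x)=\sum_{i=1}^p\frac1{n_i(x)}\,Dw_i(x)^{\mathsf T}\,\Gamma\big(w_i(x),q_i(x)\big).$$

Now let $x^N\to\bar x$ in $\Omega$, with $q(x^N)\to q$. Each unit vector $q_{ij}(x^N)$ is either orthogonal or proportional to $w_i(x^N)$. For large $N$ it is therefore of the same kind as its limit. Hence $n_i(x^N)=n_i(q)$ eventually. By Lemma 5.1, $\nabla\varphi(x^N)$ tends to the vector associated with $q$ in (13).

Every sequence tending to $\bar x$ in $\Omega$ has such a subsequence. So the set in braces is exactly the set of limits of gradients along $\Omega$. By [19, Theorem 2.5.1], the Clarke sub-differential is the convex hull of the limits of gradients taken outside any prescribed null set. This proves (13). □

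## 6 Applications and Examples

We first specialize Theorem 4.1 to the two most common laws.

**Corollary 6.1** *Let the data be $C^\infty$, and let $k\geq1$.*

i) *If $\xi$ is Gaussian, then near $\bar x$ the function $\varphi$ is $C^{\kappa-1,1}$ when $1\le\kappa<\infty$, and $C^\infty$ when $\kappa=\infty$. If $\kappa<\infty$ and $Dw(\bar x)$ is surjective, it is not $C^\kappa$ on any neighbourhood of $\bar x$.*

ii) *If $\xi$ is Student with $\nu>0$ degrees of freedom, then near $\bar x$ the function $\varphi$ is $C^k$ when $k<\min\{\kappa,\tau+\nu\}$, and $C^{k-1,1}$ when $k\le\min\{\kappa,\tau+\nu\}$. Both conditions are necessary if $Dw(\bar x)$ is surjective and each polyhedron has more than $k$ rows.*

*Proof* The Gaussian tail decays faster than any power, and the Student tail is asymptotic to a positive multiple of $r^{-\nu}$. For the $C^\infty$ statement, recall that $W$ does not depend on $k$. □

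**Example 6.1** (Polytopes) Let $\ell=1$, and let $w(\bar x)$ be an irredundant description of a full-dimensional polytope. The normals active at a point generate distinct extreme rays of a pointed cone, so any three of them are independent. Hence $\tau=\kappa\ge3$, and $\varphi$ is $C^{2,1}$ for $C^3$ data under $(G_3)$. For $m\ge7$ this covers every continuous generator, however heavy its tail. The octahedron in $\mathbb R^3$ has $\kappa=3$, so its Gaussian probability is not $C^3$ in the rows.

**Example 6.2** (The tail and the number of rows) Let $m=2$, and let $\xi$ be Student with $\nu=1$. The half-strip $\{|z_1|\le1,\ z_2\ge0\}$ has three rows, with $\tau=1$ and $\kappa=\infty$. By Corollary 6.1, $\Phi$ is $C^{1,1}$ but not $C^2$ near these rows. This happens although the active normals are independent at every point of the half-strip.

The strip $\{|z_1|\le1\}$ has the same indices but only two rows. Write $\xi=Y/|Y_0|$, with $(Y_0,Y)$ standard Gaussian. Then

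$$\Phi(w)=2\,\mathbb P\big[Y_0\ge0,\ b_iY_0-a_i^{\mathsf T}Y\ge0,\ i=1,2\big]=\frac14+\frac1{2\pi}\sum_{0\le i<j\le2}\arcsin\varrho_{ij}$$

by the classical trivariate orthant formula, where the $\varrho_{ij}$ are the correlations of the three Gaussian variables. These lie in $(-1,1)$ near the strip, so $\Phi$ is analytic there. Thus "more than $k$ rows" cannot be replaced by "at least $k$ rows" in Theorem 4.1 iii).

**Example 6.3** (The generator) Let $s\ge1$, and let $\theta(t)$ be a multiple of $(1-t)_+^{s-3/4}$. This generator is continuous and belongs to $W^{s,1}$. For $\varphi(x)=\mathbb P[\xi_1\le x]$ we have $\tau=\kappa=\infty$. The function $1-\varphi$ vanishes for $x\ge1$, and is asymptotic to a positive multiple of $(1-x)^{s+m/2-1/4}$ as $x\uparrow1$. So $\varphi$ is not $C^{k-1,1}$ near $1$ if $s\le k-m/2$. For $s\geq1$, the inequality $s>k-m/2$ in $(G_k)$ therefore cannot be weakened.

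**Example 6.4** (Strictness of the earlier inclusion) Let $\xi$ be standard Gaussian, let $x\in\mathbb R$, and put

$$M_1(x)=\{z_1\ge1+x,\ z_1\ge1-x\},\qquad M_2(x)=\{z_1\le-1+x\},\qquad M_3(x)=\{z_1\le-1-x\}.$$

With $\Psi$ the standard normal distribution function, $\varphi(x)=\Psi(-1-x)+\Psi(-1+x)$. Hence $\partial^{\mathrm C}\varphi(0)=\{0\}$.

The estimate in [1, Theorem 4.1] integrates $\partial_x^{\mathrm C}e(0,v)$ over the sphere, where $e(x,v)$ is the probability of the union along the ray with direction $v$. Here

$$e(x,v)=\mathbb P\big[\|\xi\|\ge(1+|x|\operatorname{sign}v_1)/|v_1|\big]\qquad(v_1\ne0).$$

That integral equals $[-2\Psi'(1),\,2\Psi'(1)]$, so the inclusion is strict. Since $\kappa=1$ and $\varphi$ is smooth, the example also shows that surjectivity cannot be dropped from Theorem 4.1 iii).

## 7 Concluding Remarks

Under $(G_k)$, we have given rank and tail conditions for the probability of a union of polyhedra to be $C^k$ or $C^{k-1,1}$. They are exact when the density is positive, the rows can be perturbed freely and each polyhedron has more than $k$ rows. For structured data, such as rows obtained from cutting plane models, the conditions remain sufficient, but cancellations may produce more smoothness. Formula (13) accounts for all such cancellations at first order. We have not characterized them at higher orders.

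## References

1. van Ackooij, W., Javal, P., Pérez-Aros, P.: Derivatives of probability functions: unions of polyhedra and elliptical distributions. Set-Valued Var. Anal. **30**, 487–519 (2022)
2. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
3. Raik, E.: The differentiability in the parameter of the probability function and optimization of the probability function via the stochastic pseudogradient method (in Russian). Izv. Akad. Nauk Est. SSR, Fiz. Mat. **24**(1), 3–6 (1975)
4. Uryas'ev, S.: Derivatives of probability functions and integrals over sets given by inequalities. J. Comput. Appl. Math. **56**, 197–223 (1994)
5. Marti, K.: Differentiation of probability functions: the transformation method. Comput. Math. Appl. **30**, 361–382 (1995)
6. van Ackooij, W., Henrion, R.: (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. SIAM/ASA J. Uncertain. Quantif. **5**(1), 63–87 (2017)
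7. van Ackooij, W., Aleksovska, I., Munoz Zuniga, M.: (Sub-)differentiability of probability functions with elliptical distributions. Set-Valued Var. Anal. **26**(4), 887–910 (2018)
8. van Ackooij, W., Pérez-Aros, P.: Gradient formulae for probability functions depending on a heterogenous family of constraints. Open J. Math. Optim. **2**, article 7 (2021)
9. van Ackooij, W., Pérez-Aros, P.: Generalized differentiation of probability functions: parameter dependent sets given by intersections of convex sets and complements of convex sets. Appl. Math. Optim. **85** (2022)
10. van Ackooij, W., Pérez-Aros, P., Soto, C.: Probability functions generated by set-valued mappings: a study of first order information. arXiv:2304.09932 (2023)
11. van Ackooij, W., Minoux, M.: A characterization of the subdifferential of singular Gaussian distribution functions. Set-Valued Var. Anal. **23**(3), 465–483 (2015)
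12. van Ackooij, W., Malick, J.: Second-order differentiability of probability functions. Optim. Lett. **11**(1), 179–194 (2017)
13. Henrion, R., Römisch, W.: Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. Ann. Oper. Res. **177**, 115–125 (2010)
14. de Boor, C., Höllig, K., Riemenschneider, S.: Box Splines. Springer, New York (1993)
15. Hu, Y., Ivaki, M.N.: Centro-affine spectral geometry of polytopes. arXiv:2609.21670 (2026)
16. Eaton, M.L.: On the projections of isotropic distributions. Ann. Statist. **9**, 391–400 (1981)
17. Kruskal, J.B.: Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra Appl. **18**, 95–138 (1977)
18. Golub, G.H., Pereyra, V.: The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal. **10**, 413–432 (1973)
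19. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
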